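# Every Estimator Can Be Made Element-Level Private: The Optimal Tradeoff Between Users and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-level differential privacy hides what a user has done within any one of $K$ elements, such as words or web domains. Its advantage over user-level privacy has been established only for particular problems. We determine its cost for estimation in general. Suppose each element has at most $q$ possible contents, and some estimator attains error $\alpha$, in any metric, from $m$ users. For every $\lambda\ge2$, a pure $\varepsilon$-element-level private mechanism then attains error $O(\alpha\lceil\log(2mK)/\log\lambda\rceil)$ from $O(\lambda m\log(mKq)/\varepsilon)$ users. Pure user-level privacy can require $\Omega(mK\log q/\varepsilon)$ users. When $m$ is at most polynomial in $K$, the entire tradeoff is optimal up to constants, even if a small $\delta$ is allowed. For Euclidean and total variation error, the loss in accuracy is only a constant factor. The results are information-theoretic.

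## 1 Introduction

Differential privacy [7] hides a user's entire record, and its statistical cost grows with the size of that record. Asi, Duchi, and Javidbakht [4] proposed hiding less. They divide the data space into $K$ *elements* and require only that a change within one element of one user be hard to detect. For heavy hitters, histograms, and risk minimization, they show that this needs less noise. Their statistics are sums of separate contributions from the elements, and in risk minimization they modify the loss to give it this form.

Most estimators have no such form. One word can change a user's contribution to a likelihood as much as replacing the user would. To know whether a finer granularity of privacy is useful in general, we need to know what it costs when the estimator has no relation to the elements.

We answer this question for estimation in arbitrary metric spaces. Let each element have $q$ possible contents, and compare a non-private estimator on $m\le K^{O(1)}$ users with a private one on
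$$n=\lambda\cdot\frac{m\log(Kq)}{\varepsilon}$$
users. In the worst case over estimation problems, the ratio of their optimal errors is infinite when $\lambda$ is below a small constant. When $\lambda$ is above a large constant, the ratio is
$$\Theta\left(\left\lceil\frac{\log K}{\log\lambda}\right\rceil\right).$$
Thus element-level privacy costs only logarithmic factors in every estimation problem, whereas user-level privacy can cost a power of $K$. The upper bound holds for every $m$ once $K$ is replaced by $mK$. It assumes no sensitivity, convexity, or dimension bound.

The proof has three steps. By duality, it suffices to reweight an arbitrary prior on samples, by a factor that varies slowly between neighbors, so that one answer suits many samples. A variational argument gives a reweighting under which a random record retains only a small fraction of any information about its sample. We then walk back and forth between samples and records. Each step moves the estimate by $O(\alpha)$ and divides the information about the starting point by $\lambda$.

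Several lines of work are close to ours. Element-level privacy is essentially attribute privacy [15], and is an instance of Blowfish privacy [13]. The closest results are those of Ghazi, Kumar, Manurangsi, and Steinke [11]. They obtain logarithmic dependence on the number of attributes for histograms, with a nearly matching lower bound. They also treat point functions, thresholds, robust halfspaces, and queries with small per-attribute sensitivity. Ghazi et al. [10] study convex optimization with one sensitive attribute. For linear queries under ordinary pure privacy, Nikolov [18] and Fitzsimons [9] obtain sample overhead logarithmic in the domain size, which here is $K\log q$.

Generic transformations of estimators begin with sample-and-aggregate [19], which is also our outer structure. Later transformations treat real-valued outputs [21], Euclidean outputs [22], or robust estimators with a cost depending on the dimension [5, 14]. For an arbitrary metric, the best bound we know applies the exponential mechanism [17] to the range of the estimator, and uses $O(m^2K\log q/\varepsilon)$ users.

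Our tools also have precedents. Minimax arguments are familiar in private learning [8]. Our variational argument uses the connection between strong data processing and convex envelopes of entropy [1, 2], and its conclusion is a smoothed form of entropic independence [3]. The lower bound combines a packing argument [12] with a standard intersecting family of sets.

Section 2 gives definitions and the two main tools. Section 3 presents the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Element-level privacy

### 2.1 Privacy definitions

We record a user's data by listing its content in each element, so the data space is $\mathcal X=\{0,\dots,q-1\}^K$ with $q\ge2$. The symbol $0$ denotes an empty element. For example, $x_j$ may count the uses of word $j$. Two samples in $\mathcal X^n$ are *element-neighbors* if they differ in one of their $nK$ symbols.

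It is convenient to work slightly more generally. Let $\mathcal Y$ be a finite connected graph of *records*, with degree at most $\Delta\ge1$, diameter at most $N\ge1$, and graph distance $d$. Two samples in $\mathcal Y^k$ are *neighbors* if they differ in one entry and the two differing records are adjacent.

**Definition 1.** A mechanism $\mathsf M$ on $\mathcal Y^k$ is *$(\varepsilon,\delta)$-private* if, for all neighbors $S,S'$ and events $A$,
$$\mathbb P(\mathsf M(S)\in A)\le e^\varepsilon\,\mathbb P(\mathsf M(S')\in A)+\delta .$$
It is *$\varepsilon$-private* if $\delta=0$. When neighbors are element-neighbors, we call it *element-level private*.

Our records will be blocks of $m$ users. Then $\mathcal Y=\mathcal X^m$, and we may take $\Delta=mKq$ and $N=mK$. The definition in [4] also ignores the order of the users. Permuting the users at random converts our mechanisms to that definition without changing their behavior on i.i.d. data, and our lower bounds apply to it directly.

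Iterating Definition 1 gives group privacy: if $S$ and $S'$ are at most $h$ steps apart, then
$$\mathbb P(\mathsf M(S)\in A)\le e^{\varepsilon h}\big(\mathbb P(\mathsf M(S')\in A)+\delta/\varepsilon\big).\tag{1}$$

Throughout, $0<\varepsilon\le1$, logarithms are natural, and $c,C$ are positive numerical constants. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy. The mean of $g$ under $\mu$ is $\mu g$.

### 2.2 Properties of element-level private mechanisms

A natural plan is to apply weak randomized response and then amplify its privacy by subsampling. Section 2.3 of [4] lists such amplification among the properties of element-level privacy, but it does not hold in general.

**Example 1 (Subsampling).** Let $q=2$. Choose one of $n$ users at random and release each of her bits by $\varepsilon$-randomized response. Suppose the first user has all zeros and the others have all ones. Flipping one bit of the first user divides the probability of the all-zero output by
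$$\frac{1+(n-1)e^{-\varepsilon K}}{e^{-\varepsilon}+(n-1)e^{-\varepsilon K}},$$
which tends to $e^\varepsilon$ as $K\to\infty$. There is no amplification, because the other elements reveal who was sampled.

We use two other properties instead. Call a function on $\mathcal Y^k$ *$L$-Lipschitz* if it changes by at most $L$ between neighbors. The *tilt* of a distribution $\pi$ by $\varphi$ is $\pi_\varphi(S)\propto\pi(S)e^{\varphi(S)}$. In the first lemma, $D_a(S)$ measures how badly the answer $a$ fits the sample $S$.

**Lemma 1.** *Let $\mathcal S\subset\mathcal Y^k$ be nonempty and $p>0$. For each $a$ in a finite set $\mathcal A$, let $D_a:\mathcal Y^k\to\mathbb R$ be $(1/k)$-Lipschitz. Assume that for every distribution $\pi$ on $\mathcal S$ there are an $(\varepsilon/4)$-Lipschitz $\varphi:\mathcal Y^k\to\mathbb R$ and an $a\in\mathcal A$ with $\pi_\varphi(D_a\le0)\ge p$. Then for each $\gamma>0$ there is an $\varepsilon$-private $\mathsf M:\mathcal Y^k\to\mathcal A$ such that*
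$$\mathbb P\big(D_{\mathsf M(S)}(S)\ge\gamma\big)\le\frac2p\,e^{-\varepsilon k\gamma/4}\qquad\text{for all }S\in\mathcal S .$$

The second lemma supplies the tilts. Define a channel on records by
$$W(z\mid y)\propto(8\Delta)^{-d(y,z)}.$$
At most $\Delta^r$ records lie at distance $r$ from $y$, so the normalizing constant lies in $[1,8/7]$. Hence
$$W(y\mid y)\ge\frac78,\qquad \sum_z W(z\mid y)\,d(y,z)\le\sum_{r\ge1}r8^{-r}<\frac12 .\tag{2}$$
For $S=(y_1,\dots,y_k)$, let $\mu_S$ be its empirical distribution and let $W_S=\frac1k\sum_iW(\cdot\mid y_i)$. For a distribution $\nu$ on samples, let $\mu_\nu$ and $W_\nu$ be the averages of $\mu_S$ and $W_S$ over $S\sim\nu$.

**Lemma 2.** *Let $\Lambda>0$ and $k\ge8\Lambda\log(8\Delta)/\varepsilon$. Every distribution $\pi$ on $\mathcal Y^k$ has a tilt $\nu=\pi_\varphi$, with $\varphi$ being $(\varepsilon/4)$-Lipschitz, such that*
$$\mathrm{KL}(W_{\nu'}\|W_\nu)\le\frac1\Lambda\mathrm{KL}(\nu'\|\nu)\qquad\text{for all }\nu'.\tag{3}$$
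*Consequently, the following hold for $S\sim\nu$.*

*(i) If $U\to S\to Z$ is a Markov chain with $Z\mid S\sim W_S$, then $I(U;Z)\le I(U;S)/\Lambda$.*

*(ii) If $g$ maps $\mathcal Y$ into the unit ball of a Euclidean space, then $\mathbb E\|\mu_Sg-\mu_\nu g\|^2\le2/\Lambda$.*

We prove both lemmas in Appendix A. The requirement on $k$ involves only the degree of the graph, and not the number of records. This is the source of the improvement from $K$ to $\log K$.

## 3 Element-level private estimation

### 3.1 A mechanism for every estimator

Let $(\Theta,\rho)$ be a metric space and let $T:\mathcal X^m\to\Theta$ be any map. We say that $T$ *has error $\alpha$ for $(P,\theta)$* if
$$\mathbb P_{Y\sim P^m}\big(\rho(T(Y),\theta)\le\alpha\big)\ge0.95 .$$
The metric has *negative type* if $e^{-\rho/\tau}$ is a positive semidefinite kernel for every $\tau>0$. The $\ell_1$ and $\ell_2$ distances have negative type in every dimension [20].

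**Theorem 1.** *Let $T:\mathcal X^m\to\Theta$ be any estimator, let $\lambda\ge2$ and $0<\beta\le1/2$, and assume*
$$n\ge\frac{Cm}{\varepsilon}\left(\lambda\log(mKq)+\log\frac1\beta\right).$$
*There is an $\varepsilon$-element-level private mechanism $\mathsf M:\mathcal X^n\to\Theta$ such that, whenever $T$ has error $\alpha$ for $(P,\theta)$,*
$$\mathbb P_{S\sim P^n}\big(\rho(\mathsf M(S),\theta)\le\kappa\alpha\big)\ge1-\beta,\qquad \kappa=4\left\lceil\frac{\log(mK)}{\log\lambda}\right\rceil+5 .$$
*If $\rho$ has negative type, we may instead take $\kappa=9$, already for $\lambda=2$.*

See Appendix B for the proof. The mechanism does not depend on $P$, $\theta$, or $\alpha$, so it competes with $T$ at each distribution separately.

Taking $\lambda=2$ shows that any polynomial rate of convergence survives element-level privacy, up to logarithmic factors, with $n$ replaced by $n\varepsilon$. This covers operator norms, Wasserstein distances, and parameters identified only up to relabeling. Two settings close to those of [4] fall under the last claim of the theorem.

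**Example 2 (M-estimation).** Let $T$ minimize an empirical risk in which the loss depends arbitrarily on each user's whole record. If $T$ has Euclidean error $\alpha$ from $m$ users, then $O(m\log(mKq)/\varepsilon)$ users suffice for private error $9\alpha$. The loss need not be convex or Lipschitz, and the target parameter is unchanged. The dimension enters only through $m$.

**Example 3 (Models of word use).** Consider any model for the joint distribution of a user's $K$ word counts, such as a topic model or a graphical model. If $m$ users suffice to learn it to total variation error $\alpha$, then $O(m\log(mKq)/\varepsilon)$ users suffice to learn it privately to error $9\alpha$.

### 3.2 Optimality of the tradeoff

Both the logarithmic sample overhead and the logarithmic loss of accuracy in Theorem 1 are necessary.

**Theorem 2.** *Let $K$ exceed a numerical constant $K_0$, and let $q\ge2$, $m\ge1$, and $\delta\le\varepsilon/(Kq)$. In each case below there are a finite metric space $\Theta$, distributions $\{P_\theta\}_{\theta\in\Theta}$ on $\mathcal X$, and an estimator $T$ on $m$ users with the stated properties.*

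*(i) The estimator has error $0$ for every $(P_\theta,\theta)$. Every $(\varepsilon,\delta)$-element-level private mechanism on $n\le cm\log(Kq)/\varepsilon$ users has, for some $\theta$, error $1$ with probability at least $3/4$.*

*(ii) Given $\lambda\ge2$, the estimator has error $1$ for every $(P_\theta,\theta)$. Every $(\varepsilon,\delta)$-element-level private mechanism on $n\le\lambda m\log(Kq)/\varepsilon$ users has, for some $\theta$, error at least $c\lceil\log K/\log\lambda\rceil$ with probability at least $3/4$.*

The proof is in Appendix C. To combine the theorems, consider an estimation problem, meaning a family of distributions on $\mathcal X$ with a parameter in a metric space. Let $r_m$ be the infimum of the errors attained uniformly over the family by estimators on $m$ users. Let $r_n^{\rm el}$ be the same quantity for $(\varepsilon,\delta)$-element-level private mechanisms on $n$ users. Both are at confidence $0.95$.

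**Corollary 1.** *Fix $A\ge1$. Let $K>K_0$, $m\le K^A$, $0\le\delta\le\varepsilon/(Kq)$, and $n=\lfloor\lambda m\log(Kq)/\varepsilon\rfloor$. Let $\kappa^\star$ be the least factor such that $r^{\rm el}_n\le\kappa^\star r_m$ in every estimation problem. Then no finite factor exists for $\lambda\le c$, while*
$$\kappa^\star\asymp\left\lceil\frac{\log K}{\log\lambda}\right\rceil\qquad\text{for }\lambda\ge C_A .$$
*Here $C_A$ and the implied constants depend only on $A$.*

The lower bounds are Theorem 2. For the upper bound, apply Theorem 1 with $\sqrt\lambda$ in place of $\lambda$ and $\beta=0.05$.

At the smallest feasible sample size, the error therefore grows by a factor $\Theta(\log K)$. A further polylogarithmic factor of users reduces this to $\Theta(\log K/\log\log K)$. A constant factor for all problems is possible exactly when $\lambda=K^{\Omega(1)}$.

User-level privacy behaves very differently. With $\delta=0$, the argument for Theorem 2(i) shows that any finite factor requires $\Omega(mK\log q/\varepsilon)$ users. With $\delta=o(1/n)$, estimating the means of $K$ bits to small constant error still requires $\widetilde\Omega(\sqrt K)$ users [6], against $O(\log K)$ without privacy.

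## 4 Discussion

The benefit of element-level privacy does not require the analysis to respect the elements. They can therefore be chosen according to what needs protecting.

One need not even commit to a single partition. The proof of Theorem 1 applies to any connected graph on user records, with $Kq$ replaced by a bound on its degree and $K$ by its diameter. Protecting $J$ partitions at once, each with the parameters above, multiplies the degree bound by $J$. The sample size then depends on $\log(mJKq)$.

Our results have three limitations. The mechanisms come from a finite convex feasibility problem of exponential size, and we give no efficient implementation. For $m$ superpolynomial in $K$, we do not know whether $\log(mK)$ can be replaced by $\log K$. Finally, we do not determine the tradeoff for $\delta$ much larger than $\varepsilon/(Kq)$.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

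Let $b=(2/p)e^{-\varepsilon k\gamma/4}$. For each $(\varepsilon/2)$-Lipschitz $\psi:\mathcal Y^k\to\mathbb R$ and each $a\in\mathcal A$, define $v_{\psi,a}\in\mathbb R^{\mathcal S}$ by
$$v_{\psi,a}(S)=e^{\psi(S)}\big(\mathbf 1\{D_a(S)\ge\gamma\}-b\big).$$
Given $\pi$, take $\varphi$ and $a$ from the hypothesis and put $\psi=\varphi-\varepsilon kD_a/4$. This function is $(\varepsilon/2)$-Lipschitz, and
$$\frac{\langle\pi,v_{\psi,a}\rangle}{\mathbb E_\pi e^\varphi}=\mathbb E_{\pi_\varphi}\Big[e^{-\varepsilon kD_a/4}\big(\mathbf 1\{D_a\ge\gamma\}-b\big)\Big]\le e^{-\varepsilon k\gamma/4}-bp<0.\tag{4}$$

It follows that the convex hull of the vectors $v_{\psi,a}$ meets the open negative orthant. Otherwise a separating hyperplane would give a nonzero $w\ge0$ with $\langle w,v_{\psi,a}\rangle\ge0$ for all $\psi$ and $a$. Normalizing $w$ to a distribution would contradict (4).

We therefore have finitely many pairs $(\psi_j,a_j)$ and weights $w_j>0$ such that
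$$\sum_jw_je^{\psi_j(S)}\big(\mathbf 1\{D_{a_j}(S)\ge\gamma\}-b\big)<0\qquad\text{for all }S\in\mathcal S.\tag{5}$$
On any input $S\in\mathcal Y^k$, let $\mathsf M$ choose $j$ with probability proportional to $w_je^{\psi_j(S)}$ and return $a_j$. Between neighbors, each weight and the sum of the weights change by a factor of at most $e^{\varepsilon/2}$. Thus $\mathsf M$ is $\varepsilon$-private, and (5) is the claimed accuracy. ∎

### A.2 Proof of Lemma 2

Let $\nu$ minimize the continuous function
$$F(\nu')=\Lambda H(W_{\nu'})+\mathrm{KL}(\nu'\|\pi)$$
over the compact set of distributions on the support of $\pi$. Since $W$ is strictly positive, we may define
$$f(z)=\log W_\nu(z),\qquad (Wf)(y)=\sum_zW(z\mid y)f(z),\qquad \varphi(S)=\frac\Lambda k\sum_{i=1}^k(Wf)(y_i).$$

**The Lipschitz bound.** For adjacent $z,z'$ and every $y$, we have $W(z\mid y)\le8\Delta\,W(z'\mid y)$. Hence $f$ changes by at most $\log(8\Delta)$ along an edge. By (2), $|Wf-f|\le\frac12\log(8\Delta)$ everywhere, so $Wf$ changes by at most $2\log(8\Delta)$ along an edge. The Lipschitz constant of $\varphi$ is therefore at most $2\Lambda\log(8\Delta)/k\le\varepsilon/4$.

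**Contraction.** For any $\nu'$ on the support of $\pi$,
$$\Lambda H(W_{\nu'})=-\mathbb E_{\nu'}\varphi-\Lambda\,\mathrm{KL}(W_{\nu'}\|W_\nu),$$
$$\mathrm{KL}(\nu'\|\pi)=\mathrm{KL}(\nu'\|\pi_\varphi)+\mathbb E_{\nu'}\varphi-\log\mathbb E_\pi e^\varphi .$$
Adding these identities shows that $\nu$ also minimizes
$$G(\nu')=\mathrm{KL}(\nu'\|\pi_\varphi)-\Lambda\,\mathrm{KL}(W_{\nu'}\|W_\nu).$$
Now $G(\nu)=\mathrm{KL}(\nu\|\pi_\varphi)\ge0$, while $G(\pi_\varphi)\le0$. Thus $G(\nu)=0$, so $\nu=\pi_\varphi$ and $G\ge0$. This proves (3) on the support of $\pi$. For any other $\nu'$, the right side of (3) is infinite.

**Part (i).** Apply (3) to the conditional law of $S$ given $U$, and average over $U$.

**Part (ii).** Let $Z\mid S\sim W_S$. For $h$ with $\mathbb Eh(S)=0$, substitute $\nu'=(1+sh)\nu$ in (3). Then $W_{\nu'}(z)/W_\nu(z)=1+s\,\mathbb E[h(S)\mid Z=z]$. Comparing second-order terms as $s\to0$ gives
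$$\mathbb E\big[\mathbb E[h(S)\mid Z]^2\big]\le\mathbb E[h(S)^2]/\Lambda .$$
For a real function $\xi$ on $\mathcal Y$, take $h(S)=W_S\xi-W_\nu\xi$. By Cauchy–Schwarz,
$$\mathbb E[h(S)^2]=\mathbb E[h(S)\xi(Z)]\le\big(\mathbb E[h(S)^2]/\Lambda\big)^{1/2}\big(\mathbb E[\xi(Z)^2]\big)^{1/2}.$$
Rearranging and summing over coordinates gives, for vector-valued $\xi$,
$$\mathbb E\|W_S\xi-W_\nu\xi\|^2\le\max_z\|\xi(z)\|^2/\Lambda.$$

By (2), $W=\frac78\mathrm{Id}+\frac18W'$ for a stochastic matrix $W'$. The function
$$\xi=\frac87\sum_{j\ge0}(-W'/7)^jg$$
therefore satisfies $W\xi=g$ and $\|\xi(z)\|\le4/3$. Then $W_S\xi=\mu_Sg$, and $(4/3)^2<2$ gives the claim. ∎

## B Proof of Theorem 1

We use one private mechanism to choose a scale and another to aggregate estimates at that scale. Their guarantees are the next two lemmas, proved in Sections B.1 and B.2.

**Lemma 3.** *Let $u:\mathcal Y\to\mathbb R$ and $k\ge C(\log(8\Delta)+\log(1/\beta))/\varepsilon$. There is an $\varepsilon$-private mechanism that, for every $S\in\mathcal Y^k$, returns with probability at least $1-\beta$ a value $\tau\in u(\mathcal Y)$ satisfying*
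$$\mu_S(u\le\tau)>0.75,\qquad\mu_S(u<\tau)<0.85 .$$

For $T:\mathcal Y\to\Theta$ and $\tau\ge0$, call $S$ *$\tau$-concentrated* if some center $c(S)\in T(\mathcal Y)$ satisfies $\mu_S\big(\rho(T,c(S))\le\tau\big)\ge2/3$.

**Lemma 4.** *Let $\lambda\ge2$, $t=\lceil\log N/\log\lambda\rceil$, and $k\ge C(\lambda\log(8\Delta)+\log(1/\beta))/\varepsilon$. For each $\tau\ge0$ there is an $\varepsilon$-private mechanism on $\mathcal Y^k$ that, for every $\tau$-concentrated $S$, returns with probability at least $1-\beta$ a point $a$ satisfying*
$$\mu_S\big(\rho(T,a)\le(2t+2)\tau\big)>1/3 .$$
*If $\rho$ has negative type, we may replace $(2t+2)\tau$ by $4\tau$.*

**The mechanism.** Let $k=\lfloor n/(3m)\rfloor$ and form $3k$ disjoint blocks of $m$ users.

1. Pair the first $2k$ blocks. Apply Lemma 3 on $\mathcal Y=\mathcal X^{2m}$ with $u(y,y')=\rho(T(y),T(y'))$, obtaining $\tau$.
2. Apply Lemma 4 with this $\tau$ to the remaining $k$ blocks, on $\mathcal Y=\mathcal X^m$, and return its output $a$.

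Use failure probability $\beta/4$ in both lemmas. The bound on $n$ ensures their hypotheses. A change in one element affects the input of only one stage, so the mechanism is $\varepsilon$-element-level private.

**The scale.** The Dvoretzky–Kiefer–Wolfowitz inequality [16] says that an empirical distribution function based on $k$ observations has uniform error above $s$ with probability at most $2e^{-2ks^2}$. Take $s=0.05$. Except with probability $\beta/4+2e^{-k/200}$, the chosen $\tau$ satisfies
$$P^{2m}(u\le\tau)>0.7,\qquad P^{2m}(u<\tau)<0.9 .\tag{6}$$
The triangle inequality gives $P^{2m}(u\le2\alpha)\ge0.95^2>0.9$, so the second inequality in (6) forces $\tau\le2\alpha$. By the first, some $y'$ satisfies $P^m\big(\rho(T,T(y'))\le\tau\big)>0.7$.

**The estimate.** The last $k$ blocks are independent of $\tau$. By Hoeffding's inequality, both of the following hold except with probability $2e^{-k/450}$:

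- at least $2/3$ of their estimates lie within $\tau$ of $T(y')$;
- at least $2/3$ of their estimates lie within $\alpha$ of $\theta$.

The first event makes these blocks $\tau$-concentrated. So, except with probability $\beta/4$, more than $1/3$ of the estimates lie within $(2t+2)\tau$ of $a$. By the second event, one of these also lies within $\alpha$ of $\theta$. Therefore
$$\rho(a,\theta)\le(2t+2)\tau+\alpha\le(4t+5)\alpha,\qquad t=\lceil\log(mK)/\log\lambda\rceil .$$
For negative type the bound is $4\tau+\alpha\le9\alpha$. When $C$ is large enough, the failure probabilities sum to at most $\beta$. ∎

### B.1 Proof of Lemma 3

For $\tau\in u(\mathcal Y)$, define the $(1/k)$-Lipschitz function
$$D_\tau(S)=\max\{0.8-\mu_S(u\le\tau),\ \mu_S(u<\tau)-0.8\}-\tfrac1{40}.$$
Given $\pi$, take $\nu$ from Lemma 2 with $\Lambda=12800$. Choose $\tau\in u(\mathcal Y)$ with $\mu_\nu(u<\tau)\le0.8\le\mu_\nu(u\le\tau)$. Apply Lemma 2(ii) and Chebyshev's inequality to the indicators of $\{u\le\tau\}$ and $\{u<\tau\}$. This gives
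$$\nu(D_\tau>0)\le2\cdot40^2\cdot\frac2\Lambda=\frac12 .$$
Lemma 1, with $\mathcal S=\mathcal Y^k$, $p=1/2$, and $\gamma=1/40$, yields a mechanism with failure probability at most $4e^{-\varepsilon k/160}\le\beta$. ∎

### B.2 Proof of Lemma 4

Let $\mathcal S$ be the set of $\tau$-concentrated samples, and fix a center $c(S)$ for each. Put $r=(2t+1)\tau$, or $r=3\tau$ in the case of negative type. We show that every $\pi$ on $\mathcal S$ has an $(\varepsilon/4)$-Lipschitz tilt $\nu$ and a point $a\in T(\mathcal Y)$ with
$$\nu\big(\rho(c(S),a)\le r\big)\ge\frac1{32\Delta}.\tag{7}$$

This suffices. Define
$$D_a(S)=\mu_S\big(\rho(T,a)>r+\tau\big)-\tfrac13 .$$
The event in (7) implies $D_a(S)\le0$. Lemma 1 with $\gamma=1/3$ then gives the required mechanism, with failure probability at most $64\Delta e^{-\varepsilon k/12}\le\beta$.

**Removing outliers and noise.** Take $\nu$ from Lemma 2 with $\Lambda=2\lambda$. Let $\mu_S^\circ$ be $\mu_S$ conditioned on $\rho(T,c(S))\le\tau$. We claim that if $U\to S\to Y$ is a Markov chain with $S\sim\nu$ and $Y\mid S\sim\mu^\circ_S$, then
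$$I(U;Y)\le I(U;S)/\lambda+\log4 .\tag{8}$$

By (2), $W_S\ge\frac78\mu_S\ge\frac12\mu_S^\circ$. So $W_S=\frac12\mu^\circ_S+\frac12\mu'_S$ for some distribution $\mu'_S$. Toss an independent fair coin $\sigma$. Set $Z=Y$ on heads, and draw $Z\sim\mu'_S$ on tails. Then $U\to S\to Z$ is a Markov chain with $Z\mid S\sim W_S$, and Lemma 2(i) gives
$$\tfrac12I(U;Y)\le I(U;Z\mid\sigma)\le I(U;Z)+\log2\le\frac{I(U;S)}{2\lambda}+\log2 .$$
This proves (8).

**The walk.** Construct a Markov chain
$$S_0\to Y_0\to S_1\to Y_1\to\cdots\to S_t\to Y_t$$
as follows. Draw $S_0\sim\nu$. Given $S_j$, draw $Y_j\sim\mu^\circ_{S_j}$. Given $Y_j=y$, draw $S_{j+1}$ from the conditional law of $S_0$ given $Y_0=y$.

Both $(S_j,Y_j)$ and $(S_{j+1},Y_j)$ have the law of $(S_0,Y_0)$. Thus $T(Y_j)$ lies within $\tau$ of both $c(S_j)$ and $c(S_{j+1})$, and almost surely
$$\rho\big(c(S_0),T(Y_t)\big)\le(2t+1)\tau=r.\tag{9}$$

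Let $I_j=I(S_0;Y_j)$. The degree and diameter bounds give $|\mathcal Y|\le(\Delta+1)^N$, so $I_0\le N\log(2\Delta)$. Since $S_{j+1}\sim\nu$, we may apply (8) with $U=S_0$. Together with data processing, this gives
$$I_{j+1}\le I(S_0;S_{j+1})/\lambda+\log4\le I_j/\lambda+\log4 .$$
As $\lambda\ge2$ and $\lambda^t\ge N$, we obtain
$$I_t\le\log(2\Delta)+2\log4=\log(32\Delta).$$

By data processing again, an event of probability one under the joint law of $(S_0,Y_t)$ has probability at least $e^{-I_t}$ under the product of its marginals. So (9) holds with probability at least $1/(32\Delta)$ when $S_0$ and $Y_t$ are drawn independently. Fixing the best value of $a=T(Y_t)$ proves (7).

**Negative type.** Here take $\nu$ from Lemma 2 with $\Lambda=200$. There are unit vectors $\Phi(a)$, for $a\in T(\mathcal Y)$, with
$$\langle\Phi(a),\Phi(a')\rangle=e^{-\rho(a,a')/\tau}.$$
If $\tau=0$, read this kernel as $\mathbf 1\{a=a'\}$. Let $g=\Phi\circ T$, and draw $S\sim\nu$ and $Y\sim\mu_\nu$ independently. Concentration of $S$ and Lemma 2(ii) give
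$$\mathbb E\langle\Phi(c(S)),g(Y)\rangle\ge\mathbb E\langle\Phi(c(S)),\mu_Sg\rangle-\mathbb E\|\mu_Sg-\mu_\nu g\|\ge\frac2{3e}-\frac1{10}.$$
The kernel is at most $1$ everywhere, and at most $e^{-3}$ beyond distance $3\tau$. Hence
$$\mathbb P\big(\rho(c(S),T(Y))\le3\tau\big)\ge\frac2{3e}-\frac1{10}-e^{-3}>\frac1{32}.$$
Fixing the best value of $Y$ proves (7). ∎

## C Proof of Theorem 2

Let $B=\lfloor\sqrt K\rfloor$ and $Q=B(q-1)$. Choose $K_0$ so that $Q\ge12^4$ and $Q\le Kq\le Q^3$.

A *cell* is a group of $B$ elements. A user stores one of $Q$ values in a cell by making exactly one of its elements nonempty. Erasing a stored value thus changes a single element.

Let $V$ be a set of at most $\sqrt B$ disjoint cells. Let $A_1,\dots,A_s\subset V$ be sets such that each cell belongs to at most a fraction $\eta$ of them. For $\theta\in\Theta=[Q]^V$, define $P_\theta$ as follows. A user is *active* with probability $\min\{1,3/m\}$. An active user chooses $i\in[s]$ uniformly and stores $\theta_v$ in each cell $v\in A_i$. All other elements, and all elements of inactive users, are empty.

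The estimator $T$ copies the values stored by its $m$ users and fills in the other cells arbitrarily. Some user is active with probability at least $1-e^{-3}>0.95$, and then $T$ agrees with $\theta$ on an entire set $A_i$. The following lemma, proved in Section C.1, shows that a private mechanism is unlikely to recover even one cell.

**Lemma 5.** *Let $h=\log Q/(4\varepsilon)$, and assume $3n\eta/m\le e^{-5}h$ and $\delta\le\varepsilon/Q$. Let $\theta$ be uniform on $\Theta$ and $S\sim P_\theta^n$. Then every $(\varepsilon,\delta)$-element-level private mechanism satisfies*
$$\mathbb P\big(\mathsf M(S)_v=\theta_v\text{ for some }v\in V\big)\le3Q^{-1/4}\le1/4 .$$

**Part (i).** Take one cell, $s=1$, $A_1=V$, and the discrete metric on $\Theta$. Then $T$ has error $0$. Lemma 5 applies with $\eta=1$ whenever $n\le m\log Q/(12e^5\varepsilon)$. Since $\log Q\ge\frac13\log(Kq)$, averaging over $\theta$ proves the claim.

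For the user-level comparison in Section 3.2, regard the whole record as one cell with $Q=q^K-1$ nonempty values. Erasing it is one user-level change, and the same proof applies with $\delta=0$.

**Part (ii).** Set
$$L=\lceil36e^5\lambda\rceil,\qquad R=\left\lfloor\frac{\log B}{2\log(2eL)}\right\rfloor,\qquad s=(R+1)L .$$
Index the cells by the $R$-element subsets of $[s]$, and let $A_i=\{v:i\in v\}$. Then
$$|V|=\binom sR\le(2eL)^R\le\sqrt B,\qquad \eta=\frac Rs\le\frac1L .$$
For $n\le\lambda m\log(Kq)/\varepsilon$, we have
$$\frac{3n\eta}m\le\frac{9\lambda\log Q}{\varepsilon L}=\frac{36\lambda h}{L}\le e^{-5}h,$$
so Lemma 5 applies.

Join two distinct parameters by an edge if they agree on some $A_i$, and let $\rho$ be the graph distance. This graph is connected. Indeed, no cell belongs to all of $A_1,\dots,A_{R+1}$, so we can turn $\theta$ into $\theta'$ in $R+1$ steps by correcting, at step $i$, all cells outside $A_i$. The estimator $T$ has error $1$ in this metric.

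A path of length at most $R$ uses at most $R$ indices $i$. Some cell $v$ contains all of these indices, and its value is constant along the path. Hence $\rho(\mathsf M(S),\theta)\le R$ implies that $\mathsf M(S)$ and $\theta$ agree on a cell. By Lemma 5, there is a $\theta$ for which, with probability at least $3/4$,
$$\rho(\mathsf M(S),\theta)\ge R+1\ge\max\left\{1,\frac{\log B}{2\log(2eL)}\right\}\ge c\left\lceil\frac{\log K}{\log\lambda}\right\rceil .\qquad ∎$$

### C.1 Proof of Lemma 5

Fix a cell $v$. The number $n_v$ of users who store it is binomial, with mean at most $3n\eta/m\le e^{-5}h$. Chernoff's bound and $\varepsilon\le1$ give
$$\mathbb P(n_v\ge h)\le(e\,\mathbb En_v/h)^h\le e^{-4h}\le1/Q .$$

Condition on which users are active and on their indices. These choices are independent of $\theta$. Suppose $n_v<h$, and let $S'$ be the sample obtained by erasing cell $v$ from every user. Then $S'$ is $n_v$ steps from $S$ and is independent of $\theta_v$.

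Apply (1) for each $\theta$, and average over $\theta$. Conditionally on the users' choices,
$$\mathbb P(\mathsf M(S)_v=\theta_v)\le e^{\varepsilon h}\big(\mathbb P(\mathsf M(S')_v=\theta_v)+\delta/\varepsilon\big)\le Q^{1/4}\cdot\frac2Q .$$
Thus cell $v$ is recovered with unconditional probability at most $Q^{-1}+2Q^{-3/4}\le3Q^{-3/4}$. A union bound over the at most $\sqrt Q$ cells completes the proof. ∎
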